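# Repeated Trials Can Shrink Support Graphs Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

One iteration of Sato and Kameya's graphical EM algorithm takes time linear in the size of a support graph. That size depends on the program, and many programs denote the same parameterized distribution. We ask whether a model that needs only one trial of each random switch can be made cheaper by tossing the switches again.

It can, and every further toss can give an exponential gain. For each fixed $k\ge1$ and $0<\varepsilon<1/2$, we use random permutations to construct an event on $N$ binary switches with two properties. A sequential program that tosses each switch $k+1$ times reproduces its probability exactly, for all parameter values, with support graphs of size $O(N)$. A support graph whose proofs use each switch at most $k$ times needs size $2^{\Omega(N)}$, even to approximate that probability uniformly within $1/2-\varepsilon$. In particular, exact subtraction-free probability computation can be exponentially cheaper than compilation to d-DNNF.

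We also give a limit to this gain. If all assignments satisfying an event have the same number of ones, repeated trials save at most a factor $O(N)$ in exact computation.

## 1. Introduction

Under distribution semantics a logic program denotes a parameterized distribution. Sato and Kameya (2001) showed how to learn its parameters by dynamic programming on *support graphs*, which record the explanations of an observation in shared form. The programmer therefore wants, among all programs for the intended distribution, one with small support graphs.

The usual optimizations preserve more than the distribution. Tabling, unfold/fold transformation and knowledge compilation all preserve the *event*, that is, the set of switch outcomes for which an observation holds. The language offers a further freedom. An atom `msw(i,n,v)` carries a trial-id `n`, and different trials of switch `i` are independent but share a parameter. A program can thus forget an outcome and, when it needs that switch again, draw a new one. We call this *re-tossing*.

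Re-tossing changes the event and normally changes its probability. When the probability happens to be preserved, the extra trials look wasteful, since the model can be stated without them. Can they ever make a support graph smaller? To our knowledge this question has not been considered. Our answers are

- a condition under which re-tossing preserves the distribution of observations, and a formula that recovers the original EM update in our examples,
- a strict hierarchy: for every fixed $k$, there are events for which $k+1$ tosses per switch give linear size while $k$ tosses require exponential size, even approximately, and
- a class of events for which re-tossing gains little, which yields an event with a small support graph whose failure probability has no small exact support graph in any program.

The efficient programs use no negation and no additional switches, and they meet all the conditions of the graphical EM algorithm.

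Section 2 fixes notation. Section 3 introduces re-tossing and builds the programs. Section 4 proves the hierarchy, and Section 5 treats the case where re-tossing does not help. Related work and limitations are discussed in Section 6, and Section 7 concludes. Two technical lemmas are proved in Appendix A.

## 2. Preliminaries

### 2.1 Programs and Support Graphs

Let $X$ be a set of $N$ binary switches. On each trial, switch $i$ takes the value 1 with probability $\theta_i$, and all trials are independent. For a Boolean function $f$ on $\{0,1\}^X$, put

$$\hat f(a,b)=\sum_{x:\,f(x)=1}\ \prod_{i\in X}a_i^{x_i}b_i^{1-x_i},\qquad P_f(\theta)=\hat f(\theta,1-\theta).$$

So $P_f$ is the probability of $f$ when each switch is tossed once. At a vertex $x\in\{0,1\}^X$ of the parameter cube, $P_f(x)=f(x)$.

A *support graph* for an observable atom $G$ is a finite acyclic system of definitions

$$\tau\leftrightarrow \widetilde S_1\vee\cdots\vee\widetilde S_p$$

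with $G$ at the top. Each $\tau$ is a *table atom*. Each $\widetilde S_j$, a *t-explanation*, is a conjunction of `msw` atoms and lower table atoms. The *size* of the graph is the number of t-explanations plus the number of their conjuncts.

The *inside value* $\beta(G)$ is obtained by replacing `msw` atoms with their probabilities, conjunctions with products and disjunctions with sums. We call the graph *valid* if the disjuncts of each definition are mutually exclusive and the conjuncts of each t-explanation are independent. Then $\beta(G)$ is the probability of $G$.

Sato and Kameya impose *five conditions*. Three are acyclicity and the two requirements of validity. The others say that exactly one observable atom is true, and that each has finitely many explanations. Their *modeling principle* recommends writing a program as a sequential decision process.

### 2.2 Tosses and Monotone Circuits

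A *proof* of $G$ is obtained by replacing table atoms with t-explanations until only `msw` atoms remain. A support graph is a *$k$-toss graph* if every proof contains at most $k$ atoms of each switch in $X$, counted with multiplicity. A valid 1-toss graph over $X$ that uses a single trial-id is a deterministic decomposable negation normal form, or d-DNNF (Darwiche & Marquis, 2002).

In lower bounds we also allow *auxiliary switches* outside $X$. They have fixed probabilities and may be tossed any number of times.

A *monotone circuit* has inputs $a_i$, $b_i$ and nonnegative constants, and binary sum and product gates. Its size is its number of gates, including inputs. Replace `msw(i,_,1)` by $a_i$, `msw(i,_,0)` by $b_i$, and auxiliary atoms by their probabilities. A support graph of size $s$ then becomes a monotone circuit of size $O(s)$ for a polynomial $I(a,b)$ with

$$\beta(G)=I(\theta,1-\theta).$$

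For a $k$-toss graph, $I$ has degree at most $k$ in each pair $(a_i,b_i)$. Our lower bounds are proved for such circuits, so they do not assume validity.

## 3. Re-tossing

### 3.1 Motivating Example

Fix permutations $\pi_1,\dots,\pi_r$ of $[n]=\{1,\dots,n\}$. A *block* $M$ is a set of $n$ switches indexed by $[n]$. On each block we have $r$ *primitive tests*

$$q_{M,j}(x)=\sum_{i=1}^n x_{M,i}\,x_{M,\pi_j(i)} \bmod 2\qquad(1\le j\le r).\tag{1}$$

A primitive test can be evaluated with three bits of memory, reading each switch of the block once. We go around each cycle of $\pi_j$, remembering its first outcome, the previous outcome and the running sum. Different tests, however, need different reading orders.

Take $r=2$ and two blocks $M,M'$. Write $A_j=(-1)^{q_{M,j}}$ and $B_j=(-1)^{q_{M',j}}$, and suppose that we observe

$$h=\tfrac12\,(A_1B_1+A_1B_2+A_2B_1-A_2B_2).\tag{2}$$

This is the expression of Clauser, Horne, Shimony and Holt (1969). It always equals $\pm1$, because one of $B_1+B_2$ and $B_1-B_2$ is zero and the other is $\pm2$. The top clause of a program for it is

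```
obs(H) :- test(m1,1,A1), test(m1,2,A2),
          test(m2,1,B1), test(m2,2,B2),
          H is (A1*B1+A1*B2+A2*B1-A2*B2)//2.
```

In the intended model, `test(M,J,_)` reads its block by calls `msw(x(M,I),once,V)`. Change these calls to `msw(x(M,I),J,V)`. Now $A_1$ and $A_2$ see different outcomes, so their joint distribution generally changes. But no term of (2) contains both of them, and likewise for $B_1,B_2$. In either program

$$\mathbb Eh=\tfrac12\,(\mathbb EA_1\,\mathbb EB_1+\mathbb EA_1\,\mathbb EB_2+\mathbb EA_2\,\mathbb EB_1-\mathbb EA_2\,\mathbb EB_2).$$

The two programs therefore give `obs` the same distribution for every $\theta$, and the second needs only a constant amount of memory.

### 3.2 A Transformation That Preserves the Distribution

The general rule is as follows.

**Proposition 3.1** *Let $z_e$ $(e\in\mathcal E)$ be finitely many Boolean tests, where $z_e$ reads the switches in $X_e$. Let $h$ be a Boolean function of the tests, with real multilinear expansion*

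$$h=\sum_{F\subseteq\mathcal E}c_F\prod_{e\in F}z_e .$$

*Suppose that whenever $c_F\ne0$, the sets $X_e$ $(e\in F)$ are pairwise disjoint. Then for every $\theta$, the probability of $h=1$ is the same whether the tests share one trial of each switch or each test uses its own trials.*

(Proof) In both cases the tests in a term with $c_F\neq0$ are independent. Each test also has the same marginal distribution in both cases. So both probabilities equal $\sum_Fc_F\prod_{e\in F}\mathbb Ez_e$. Q.E.D.

Small memory gives small support graphs.

**Lemma 3.2** *Suppose a process reads a fixed list of $L$ distinct trials of binary switches, has at most $w$ states at each step, and outputs an observation determined by its last state. Then it has a program satisfying the five conditions, with support graphs of size $O(wL)$.*

(Proof) For an observation $G$, let the table atom $\tau(p,u)$ say that the process outputs $G$ when started in state $u$ at step $p$. Its t-explanations have the form $\mathtt{msw}(i_p,n_p,v)\wedge\tau(p+1,u_v)$ for $v=0,1$. They are exclusive because they give different values to one trial. Their conjuncts are independent because that trial is not read again. The other three conditions are immediate. Q.E.D.

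### 3.3 Tournament Programs

We now construct the model that separates $k$ tosses from $r=k+1$ tosses. Take $m\ge2r$ players, where $m$ is a constant to be chosen later. Let $\mathcal E$ be the set of edges of the complete graph on the players, and let $\mathcal M$ be the set of its matchings with exactly $r$ edges.

Give each matching $M\in\mathcal M$ its own block of $n$ switches, so that $N=|\mathcal M|\,n$. Number the edges of $M$ from 1 to $r$, and write $j(M,e)$ for the number of $e$. Define

$$z_e(x)=\sum_{M\ni e}q_{M,\,j(M,e)}(x)\bmod 2.\tag{3}$$

For $e=\{u,v\}$ with $u<v$, say that $u$ beats $v$ if $z_e=1$, and that $v$ beats $u$ otherwise. This defines a tournament $z(x)$. A *champion* is a player who beats all the others. Put

$$f(x)=1\quad\text{iff}\quad z(x)\text{ has no champion}.\tag{4}$$

We compare two programs whose observable atoms are `none` and `champion`. The program $DB_1$ tosses every switch once, stores the outcomes and evaluates (4). The program $DB_r$ evaluates the tests one after another, using trial $j$ of block $M$ for $q_{M,j}$.

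**Proposition 3.3** *Both programs give* `none` *the probability $P_f(\theta)$ for every $\theta$. The program $DB_r$ is a sequential decision process that satisfies the five conditions and tosses each switch exactly $r$ times. For fixed $m$ and $r$, its support graphs have size $O(N)$.*

(Proof) A tournament has at most one champion, so

$$f=1-\sum_u\ \prod_{v\ne u}\mathbf 1[u\text{ beats }v].\tag{5}$$

Each monomial in the expansion of (5) involves only edges at a single player. No matching contains two such edges, so their tests read disjoint sets of blocks. Hence Proposition 3.1 applies.

Each block is read by exactly $r$ primitive tests. The process only has to remember the partial sums in (3) and the three bits for the current primitive test. Lemma 3.2 therefore applies with $L=rN$ and $w\le2^{|\mathcal E|+3}$. Q.E.D.

### 3.4 EM Learning

The two programs have the same likelihood but different complete data. Their EM updates are related in a simple way.

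**Proposition 3.4** *Take $\theta\in(0,1)^X$ and $T\geq 1$ observations of positive probability. Let $\theta^{[1]}$ and $\theta^{[r]}$ be the EM updates of $\theta$ for $DB_1$ and $DB_r$. Then $\theta^{[1]}=\theta+r(\theta^{[r]}-\theta)$.*

(Proof) Suppose an explanation $S$ contains $r$ trials of switch $i$, of which $\sigma_i(S)$ have the value 1. Then

$$\theta_i(1-\theta_i)\,\partial_i\ln P(S)=\sigma_i(S)-r\theta_i .$$

Take the conditional expectation given each observation and sum over the observations. Writing $\lambda$ for the log-likelihood, the expected count of ones is $rT\theta_i+\theta_i(1-\theta_i)\partial_i\lambda$. The total count is $rT$, so

$$\theta^{[r]}_i=\theta_i+\frac{\theta_i(1-\theta_i)}{rT}\,\partial_i\lambda .$$

The same formula holds for $DB_1$, with 1 in place of $r$ and with the same $\lambda$. Q.E.D.

Thus the small graphs of $DB_r$ also let us carry out the EM iteration of $DB_1$ exactly.

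## 4. Complexity

We now show that fewer tosses force exponential size, however the program is written. Throughout this section $r=k+1$, the number of blocks is constant, and $n$ is large. Expectations over $x$ are uniform on $\{0,1\}^X$.

### 4.1 Basic Properties

We first choose the permutations. An *arc* is a pair $(j,i)\in[r]\times[n]$. Its *index* is $j$, and its *ends* are its tail $i$ and its head $\pi_j(i)$. An arc is *simple* if its ends are distinct and no other arc has the same set of ends.

**Lemma 4.1** *For every $k$ there is $\gamma>0$ such that, for all large $n$, some permutations $\pi_1,\dots,\pi_r$ have the following properties.*

1. *At most $n/4$ arcs are not simple.*
2. *Every $S\subseteq[n]$ with $|S|\le\gamma n$ contains both ends of at most $(1+\frac1{2k})|S|$ arcs.*

We use these permutations in (1). Define a *$k$-product* to be a function on $\{0,1\}^X$ of the form

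$$R(x)=\prod_l g_l(x|_{X_l}),\qquad g_l\ge0,$$

where $|X_l|\le\gamma n$ for every $l$, and each switch belongs to at most $k$ of the sets $X_l$.

**Lemma 4.2** *Let a monotone circuit of size $s$ compute a polynomial $I$ of degree at most $k$ in each pair $(a_i,b_i)$. Then $x\mapsto I(x,1-x)$ is a sum of at most $(sN)^{O(1)}$ $k$-products. The implied constant depends only on $k$, $\gamma$ and the number of blocks.*

Both lemmas are proved in Appendix A. The next lemma says that a $k$-product loses track of at least one test in every block. For a set $U$ of primitive tests, put $\chi_U=(-1)^{\sum_{q\in U}q}$. Let $\kappa=1/(64r^34^k)$.

**Lemma 4.3** *Given a $k$-product $R$, we can mark at least one primitive test in every block so that*

$$|\mathbb E[R\chi_U]|\le2^{-\kappa n}\max R\tag{6}$$

*whenever $U$ contains a marked test. For the empty product $R=1$, all tests can be marked.*

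(Proof) Call an arc of a block *loose* if it is simple and no $X_l$ contains both of its ends. Mark $q_{M,j}$ if block $M$ has at least $n/(4r)$ loose arcs of index $j$.

The intersections of the sets $X_l$ with a block have total size at most $kn$. By Lemma 4.1, at most $(k+\frac12)n$ arcs have both ends in one of them. The block has $(k+1)n$ arcs, and at most $n/4$ are not simple. Hence at least $n/4$ arcs are loose, and some test of the block is marked. For the empty product, each index has at least $3n/4$ loose arcs.

Now let $U$ contain a marked test $q_{M,j}$. From its loose arcs, greedily select a family in which no two members share an end or have ends joined by an arc. Each switch is an end of at most $2r$ arcs, so each selection uses up at most $8r^2$ candidates. We obtain at least $n/(32r^3)$ arcs.

Color the factors of $R$ red or blue, independently and uniformly. Keep a selected arc if all factors containing its tail are red and all factors containing its head are blue. These are disjoint sets of at most $k$ factors each, so the arc is kept with probability at least $4^{-k}$. Fix a coloring that keeps $p\ge2\kappa n$ arcs.

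Let $y,y'\in\{0,1\}^p$ be the values at the tails and heads of the kept arcs, and fix all other switches arbitrarily. Red factors do not depend on $y'$, and blue factors do not depend on $y$. By the selection rule and simplicity, $\sum_{q\in U}q$ equals $y\cdot y'$ plus an affine function, modulo 2. Therefore

$$R\chi_U=\phi(y)\,\psi(y')\,(-1)^{y\cdot y'}$$

for real functions $\phi,\psi$ with $|\phi(y)\psi(y')|\le\max R$. The matrix $\big((-1)^{y\cdot y'}\big)$ has operator norm $2^{p/2}$, which gives

$$|\mathbb E_{y,y'}[R\chi_U]|\le2^{-p/2}\,(\mathbb E\phi^2\;\mathbb E\psi^2)^{1/2}\le2^{-p/2}\max R .$$

Averaging over the fixed switches proves (6). Q.E.D.

### 4.2 One Toss versus Two

We return to the motivating example, where $k=1$ and $N=2n$.

**Proposition 4.4** *With the permutations of Lemma 4.1, the probability of $h=1$ in (2) is computed by a valid 2-toss graph of size $O(N)$. Every 1-toss graph computing it has size $2^{\Omega(N)}$. The same holds for $h=-1$.*

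(Proof) The upper bound follows from Section 3.1 and Lemma 3.2. For the lower bound, put $g=(1+h)/2$. By Lemma 4.2, a 1-toss graph of size $s$ writes $g$ as a sum of $J\le(sN)^{O(1)}$ 1-products $R$, each bounded by 1.

Each $R$ has a marked test in both blocks. So at least three of the four terms of (2) satisfy (6), and

$$\mathbb E[Rh]\le\tfrac12\mathbb ER+\tfrac32\,2^{-\kappa n}.$$

Summing over $R$ and using $gh=g$, we get $\mathbb Eg\le3J2^{-\kappa n}$. On the other hand, (6) for the empty product gives $\mathbb Eg\ge\frac12-2^{-\kappa n}$. Hence $J$, and with it $s$, is $2^{\Omega(N)}$. The argument for $-h$ is identical. Q.E.D.

### 4.3 The Hierarchy

**Theorem 4.5** *Fix $k\ge1$ and $0<\varepsilon<1/2$. There are constants $m$ and $c>0$ such that, for all large $n$, the function $f$ in (4) built from the permutations of Lemma 4.1 has the following properties.*

1. *A sequential program satisfying the five conditions, with no auxiliary switches and $k+1$ tosses per switch, has two observations with probabilities $P_f$ and $1-P_f$. Both have support graphs of size $O(N)$.*
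2. *Every $k$-toss graph, possibly with auxiliary switches, that satisfies*
$$|\beta(G)-P_f(\theta)|\le\tfrac12-\varepsilon\quad\text{for all }\theta\in[0,1]^X$$
*has size at least $2^{cN}$. The same bound holds for monotone circuits of degree at most $k$ in each pair $(a_i,b_i)$.*

(Proof) Part 1 is Proposition 3.3. For part 2, we show that planting a champion in a random tournament can hardly decrease the inside value of a small $k$-toss graph.

*Choice of $m$.* Call a tournament *good* if, for every set $C$ of $2k$ players, at least $(1-\varepsilon)4^{-k}m$ players outside $C$ beat all of $C$. A good tournament has no champion.

Let $Z$ be a uniformly random tournament. For a given $C$, the number of such players is binomial with parameters $m-2k$ and $4^{-k}$. By Hoeffding's inequality and a union bound, $Z$ fails to be good with probability at most $m^{2k}\exp(-\Omega(m))$. Fix $m\ge2r$ so that this probability is at most $\varepsilon$.

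*Decomposition.* Take a circuit of size $s$ as in part 2, and write $\beta(x)=I(x,1-x)$ for $x\in\{0,1\}^X$. Then

$$\beta(x)\le\tfrac12-\varepsilon\ \text{ if }f(x)=0,\qquad \tfrac12+\varepsilon\le\beta(x)\le\tfrac32\ \text{ if }f(x)=1.\tag{7}$$

By Lemma 4.2, $\beta$ is a sum of $J\le(sN)^{O(1)}$ $k$-products. They are nonnegative, so each is at most $3/2$.

*Passing to tournaments.* For a function $R$ on $\{0,1\}^X$ and a tournament $\zeta\in\{0,1\}^{\mathcal E}$, define

$$\overline R(\zeta)=2^{|\mathcal E|}\,\mathbb E\big[R(x)\,\mathbf 1[z(x)=\zeta]\big]
=\sum_{F\subseteq\mathcal E}(-1)^{\sum_{e\in F}\zeta_e}\ \mathbb E\Big[R\,(-1)^{\sum_{e\in F}z_e}\Big].\tag{8}$$

Every primitive test occurs in exactly one $z_e$. So the sign inside the last expectation is $\chi_U$, where $U$ consists of all primitive tests of the edges in $F$. Since $m\ge2r$, every edge has at least one primitive test. Put $\delta=2^{|\mathcal E|-\kappa n}$. Lemma 4.3 for the empty product gives

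$$|\overline 1(\zeta)-1|\le\delta.\tag{9}$$

Let $R$ be one of the $J$ products. Call an edge marked if one of its primitive tests is marked. Every matching of size $k+1$ has a block, and hence contains a marked edge. A maximal matching of unmarked edges therefore has at most $k$ edges. Adding players to its endpoints if necessary, we obtain a set $C$ of exactly $2k$ players that meets every unmarked edge.

Let $K$ be the set of edges meeting $C$, and let $\rho(\zeta)$ be the part of the sum (8) with $F\subseteq K$. Then

$$\rho(\zeta)=2^{|K|}\,\mathbb E\big[R(x)\,\mathbf 1[z(x)|_K=\zeta|_K]\big].$$

Thus $\rho$ is nonnegative and depends only on the edges in $K$. Every other $F$ contains a marked edge, so (6) gives

$$|\overline R(\zeta)-\rho(\zeta)|\le\tfrac32\delta.\tag{10}$$

*Planting a champion.* Obtain $Z^+$ from $Z$ by choosing a player $u$ uniformly and making $u$ beat everyone. If $u\notin C$, the edges of $Z^+$ in $K$ are distributed as those of $Z$ conditioned on $u$ beating all of $C$. That event has probability $4^{-k}$. Dropping the nonnegative contribution of the players $u\in C$, we get

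$$\mathbb E\rho(Z^+)\ \ge\ \frac{4^k}{m}\sum_{u\notin C}\mathbb E\big[\rho(Z)\,\mathbf 1[u\text{ beats all of }C]\big]\ \ge\ (1-\varepsilon)\,\mathbb E\big[\rho(Z)\,\mathbf 1[Z\text{ is good}]\big].$$

Apply (10) on both sides and sum over the $J$ products:

$$\mathbb E\overline\beta(Z^+)\ge(1-\varepsilon)\,\mathbb E\big[\overline\beta(Z)\,\mathbf 1[Z\text{ is good}]\big]-3J\delta.\tag{11}$$

The tournament $Z^+$ always has a champion, and a good tournament never does. For large $n$ we have $\delta<1$, so (7), (9) and (11) yield

$$(\tfrac12-\varepsilon)(1+\delta)\ \ge\ (1-\varepsilon)^2(\tfrac12+\varepsilon)(1-\delta)-3J\delta\ \ge\ (\tfrac12-2\varepsilon^2)(1-\delta)-3J\delta .$$

It follows that $(3J+1)\delta\ge\varepsilon(1-2\varepsilon)$. Hence $J=2^{\Omega(n)}$, and so $s\ge2^{cN}$ for a suitable $c>0$. Q.E.D.

The constant $1/2$ cannot be raised, since one auxiliary fair coin approximates every probability within $1/2$. The theorem also has a purely algebraic form.

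**Corollary 4.6** *Let $f$ be as in Theorem 4.5, and put $W=\prod_{i\in X}(a_i+b_i)$. Then $W^k\hat f$ has a monotone circuit of size $O(N)$, whereas each of $\hat f,W\hat f,\dots,W^{k-1}\hat f$ requires size $2^{\Omega(N)}$.*

(Proof) The polynomial $I$ for `none` in $DB_{k+1}$ is homogeneous of degree $k+1$ in every pair, and so is $W^k\hat f$. They agree whenever $a_i+b_i=1$ for all $i$, so they are equal. Part 2 of Theorem 4.5 applies to the other polynomials. Q.E.D.

## 5. When Re-tossing Does Not Help

In Section 3, re-tossing removed the subtractions in (2) and (5). We now show that it cannot remove subtraction in general. The tool is the lower envelope argument of Jerrum and Snir (1982).

**Proposition 5.1** *Let $g\not\equiv0$ be a Boolean function of $N$ switches whose satisfying assignments all have the same number of ones. Suppose a support graph of size $s$, with any number of tosses, has $\beta(G)=P_g(\theta)$ for all $\theta$. Then $\hat g$ has a monotone circuit of size $O(Ns)$. If the graph uses no auxiliary switches, then $g$ has a valid 1-toss graph of size $O(Ns)$.*

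(Proof) Take the circuit of the graph and remove gates that compute zero. Substitute $a=\theta$ and $b=1-\theta$, and consider the homogeneous part of lowest degree at each gate.

For the inputs $a_i$ and $b_i$ these parts are $\theta_i$ and 1, and constants are unchanged. At a product gate the parts multiply. At a sum gate we add the parts of those children whose lowest degree is smallest. By induction all these parts have nonnegative coefficients, so nothing cancels. We obtain a monotone circuit of size $O(s)$ for the lowest part of $P_g$. By the assumption on $g$, this part is

$$\sum_{x:\,g(x)=1}\ \prod_{i:\,x_i=1}\theta_i .$$

Remove gates that do not feed the output. Since the output is multilinear, the two children of each product gate involve disjoint variables. Rename $\theta_i$ as $a_i$. At each sum gate, multiply each child by $b_i$ for every variable $i$ that occurs in the gate but not in that child. Do the same at the output for the variables it lacks. The resulting circuit computes $\hat g$ and has size $O(Ns)$.

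Without auxiliary switches, all nonzero coefficients are positive integers. Those of the output equal 1, so the children of a sum gate have no monomial in common. They therefore describe disjoint sets of assignments to the same switches. Reading the gates as table atoms over a single trial-id gives a valid 1-toss graph. Q.E.D.

Learning from generative programs that may fail requires the probability of failure, and Sato, Kameya and Zhou (2005) obtain it from a synthesized program. The next corollary limits any such synthesis, even one that is free to change the event and to add trials.

**Corollary 5.2** *For infinitely many $N$, there is an event $g$ on $2N$ switches with a valid 1-toss graph of size $O(N)$ and the following property. Every support graph with $\beta(G)=1-P_g(\theta)$ for all $\theta$ has size $2^{\Omega(N)}$, whatever tosses and auxiliary switches it uses.*

(Proof) Take $f$ from Theorem 4.5 with $k=1$ and $\varepsilon=1/4$. Give each switch $i$ a twin $i'$. Let $g$ be false exactly when $f(x)=1$ and $x_{i'}\ne x_i$ for all $i$.

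Then $g$ is the exclusive union of $m+1$ events. One says that some switch agrees with its twin. The others say, for each player $u$, that all twins differ and $u$ is champion. The tests at $u$ read disjoint blocks. So each of these events is decided in one pass with constant memory, reading every twin right after its partner. Lemma 3.2 gives the upper bound.

Every assignment satisfying $\neg g$ has exactly $N$ ones. By Proposition 5.1, a graph of size $s$ for $1-P_g$ gives a monotone circuit of size $O(Ns)$ for $\widehat{\neg g}$. Setting $a_{i'}=b_{i'}=1$ for every twin turns it into a circuit for $\hat f$, and Corollary 4.6 applies. Q.E.D.

## 6. Related Work and Discussion

### 6.1 Related Work

Compilation to d-DNNF is a standard route to inference and learning in probabilistic logic programming (Fierens et al., 2015). Its lower bounds are usually proved through rectangles (Bova, Capelli, Mengel, & Slivovsky, 2016). A recent preprint, arXiv:2612.32138, shows that d-DNNF is not polynomially closed under negation, and derives lower bounds for monotone decomposable probabilistic circuits. The exact 1-toss lower bound for our tournament function is another instance of that phenomenon, which we do not claim as new. Those results concern circuits that use each variable once per proof. Theorem 4.5 shows that such a lower bound can vanish in an equivalent program, and that this can first happen at any prescribed number of tosses. Corollary 5.2 gives a form of the negation result that survives arbitrary re-tossing.

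Replacing occurrences of a variable by independent copies is known as node splitting (Choi, Chavira, & Darwiche, 2007) or dissociation (Gatterbauer & Suciu, 2014), and is used there to bound probabilities. The cancellation behind Proposition 3.1 resembles the inclusion-exclusion cancellations used in probabilistic databases (Dalvi & Suciu, 2012; Monet, 2020), which are realized there by subtraction or negation.

Thathachar (1998) separated read-$k$-times from read-$(k+1)$-times branching programs. Such a program only needs to be correct when repeated reads agree, which in our setting means at the vertices of the parameter cube. Our upper bound must also be exact in the interior, where repeated tosses disagree.

In algebraic complexity, division is known to help subtraction-free computation exponentially (Fomin, Grigoriev, & Koshevoy, 2016). Hrubeš (2020) showed that adding a sufficiently large multiple of a power of a linear form can remove the need for subtraction. In Corollary 4.6 the gain comes from multiplying by $W$, which equals 1 at every parameter value.

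Our proofs use several known ideas. Lemma 4.2 iterates the standard decomposition of monotone circuits (Valiant, 1980; Raz & Yehudayoff, 2011). Quadratic forms and the passage from many factors to two come from lower bounds for branching programs (Borodin, Razborov, & Smolensky, 1993; Thathachar, 1998). The projection (8) follows the viewpoint of Göös, Lovett, Meka, Watson and Zuckerman (2016). The champion function is the sink function of Chattopadhyay, Mande and Sherif (2020), and the argument for good tournaments goes back to Erdős (1963).

### 6.2 Limitations and Potential Problems

The permutations are chosen at random, and the constants in Theorem 4.5 deteriorate quickly with $k$. The examples are designed to prove a separation, and we make no claim about gains on models used in practice.

The lower bounds concern support graphs and monotone circuits. An algorithm that may subtract can evaluate the expectations of (2) and (5) directly.

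Tosses are counted with multiplicity. Sato and Kameya define independence semantically, which in principle allows one atom to occur many times in a proof. Theorem 4.5 covers such a graph only if each switch still occurs at most $k$ times per proof. The results of Section 5 have no such restriction.

### 6.3 Future Directions

Proposition 3.1 is only a sufficient condition, and it would be useful for a compiler to detect it or a more general one. It also remains open whether re-tossing can make an event easy that is hard even for deterministic decomposable circuits with negation.

## 7. Conclusion

The number of trials a program draws is a computational resource, even when the model needs only one trial of each switch. For every fixed $k$, there are models in which one more toss per switch reduces the smallest support graph from exponential to linear size and leaves the distribution of observations unchanged. Lower bounds for compiling an event therefore need not be lower bounds for learning its distribution by the graphical EM algorithm. For events whose satisfying assignments have a fixed number of ones, and programs without auxiliary switches, they do carry over up to a factor $O(N)$.

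## Appendix A. Proofs of Lemmas 4.1 and 4.2

(Proof of Lemma 4.1) Choose the permutations independently and uniformly. Put $\eta=1/(2k)$, and choose $\gamma>0$ with $3\cdot2^r\gamma^\eta\le1/4$.

Suppose a set $S$ of size $d\le\gamma n$ violates property 2. Then more than $(1+\eta)d$ of the $rd$ arcs with tail in $S$ have their head in $S$. Any specified $p$ of these arcs do so with probability at most $(d/n)^p$. So property 2 fails with probability at most

$$\sum_{1\le d\le\gamma n}\Big(\frac{3n}{d}\Big)^d\,2^{rd}\Big(\frac dn\Big)^{(1+\eta)d}\le\sum_{d\ge1}4^{-d}=\frac13 .$$

A given arc is a loop, or has the same ends as another arc, with probability at most $2r/(n-1)$. The expected number of arcs that are not simple is thus at most $4r^2$. By Markov's inequality, property 1 fails with probability at most $16r^2/n$. For large $n$, both properties hold with positive probability. Q.E.D.

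(Proof of Lemma 4.2) We may assume $I\ne0$. We always remove gates that compute zero or do not feed the output. Call a polynomial *multihomogeneous* if it is homogeneous in each pair $(a_i,b_i)$. Since nothing cancels in a monotone circuit, a multihomogeneous output forces every gate to be multihomogeneous.

Let $d_i(u)\le k$ be the degree of gate $u$ in the $i$-th pair. At each sum gate $u$, multiply each child $u'$ by

$$\prod_i(a_i+b_i)^{d_i(u)-d_i(u')}.$$

This preserves all values on $a_i+b_i=1$. The new circuit has size $s'=O(kNs)$, and its output is multihomogeneous of degree at most $k$ in each pair.

Put $D=\gamma n$, which is at least 2 for large $n$. Consider any monotone circuit of size $\sigma$ whose output $\Phi$ is multihomogeneous of total degree greater than $D$. Write $\Phi_u$ for the polynomial at gate $u$. Call $u$ *large* if $\deg\Phi_u>D$, and let $\Gamma$ be the set of gates with degree in $(D/2,D]$. No input is large. Both children of a large sum gate are large. A child of highest degree of a large product gate is large or belongs to $\Gamma$.

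For $v\in\Gamma$, and for $u$ large or in $\Gamma$, define

$$H_v(u)=\begin{cases}\mathbf 1[u=v]&\text{if }u\in\Gamma,\\ H_v(u')+H_v(u'')&\text{if }u=u'+u''\text{ is large},\\ H_v(u')\,\Phi_{u''}&\text{if }u=u'\times u''\text{ is large},\end{cases}$$

where in the last case $u'$ is a fixed child of highest degree. By induction, $\Phi_u=\sum_{v\in\Gamma}\Phi_vH_v(u)$.

At the output, this writes $\Phi$ as a sum of at most $\sigma$ products $\Phi_vH_v$. Each nonzero $H_v$ is multihomogeneous and has degree less than $\deg\Phi-D/2$. It has a monotone circuit of size at most $2\sigma$, since its definition adds at most one gate for each old gate.

Start from the circuit of size $s'$, and repeat this step on each $H_v$ until its degree is at most $D$. At most $t=\lceil2kN/D\rceil$ rounds are needed, and $t$ is a constant. We obtain at most $(2^ts')^t=(sN)^{O(1)}$ products of polynomials with nonnegative coefficients.

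Each factor has degree at most $D$ and is multihomogeneous, so it involves at most $D$ switches. Within a product, the degrees in the $i$-th pair add up to at most $k$, so switch $i$ occurs in at most $k$ factors. Substituting $(a,b)=(x,1-x)$ gives $k$-products. Q.E.D.
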